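# On the Cost of Making Plans Verifiable by Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are predicted to length-generalize on plan verification in well-formed domains, and to fail on some domains with STRIPS or conditional effects. A domain can be repaired by having its actions report extra information about the state. We ask how much information is needed. Over a fixed set of objects, we show that the optimal number of hint bits per action for C-RASP equals the rate at which actions erase information, which is the logarithm of an explicit spectral radius. When one C\*-RASP[Pos] program must serve all object sets, we characterize the optimum exactly for every STRIPS domain. The resulting costs reverse the familiar order of difficulty. Lights Out and all fixed permutation puzzles, including those with non-solvable groups, need an arbitrarily small fraction of a bit per action. The STRIPS domain Colors needs a full bit, and some STRIPS domains with two action schemas have only exponentially large verifiable reformulations.

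## 1 Introduction

Whether a transformer learns to verify plans depends on how the planning domain is written. Sarrof et al. (2026) introduced C\*-RASP, a language whose programs carry length generalization guarantees over growing vocabularies. They placed verification for well-formed and delete-free domains inside it, and found STRIPS and conditional-effect domains outside it. They also demonstrated a repair. Lights Out becomes learnable when its 25 buttons are split into 512 actions, each naming the old values of the lights it changes.

Such a reformulation attaches a *hint* to each action, here of up to five bits. This paper asks for the *smallest number of hint bits per action that makes a domain verifiable*. Membership results cannot answer this. Even the complete characterization of the regular languages in C-RASP (Yang et al., 2026) puts FlipFlop, PARITY and the word problem of $S_5$ on the same side of the boundary.

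We find that the answer is an exact form of Landauer's principle: hints must pay for the information that actions erase, and everything else can be made arbitrarily cheap. We prove this for all domains over a fixed universe and for all STRIPS domains over a variable universe. We also show that a further cost can arise when conditional effects move information between objects. Table 1 gives examples.

| Domain | Fixed universe (large enough) | Variable universe |
|---|---|---|
| Colors (STRIPS) | $1$ | $1$ |
| Paint (STRIPS) | $\log\frac{1+\sqrt5}{2}$ | $\log\frac{1+\sqrt5}{2}$ |
| Block Write of arity $k$ (STRIPS) | $k$ | $k$ |
| Lights Out (conditional effects) | $0$ | $0$ |
| Swap (conditional effects) | $0$ | $1$ |

*Table 1: Optimal hint rates in bits per action. Logarithms are base 2 throughout.*

## 2 Background & Task Definition

### 2.1 Planning

We follow the definitions of Sarrof et al. (2026). A domain $\mathcal D$ has finitely many predicates and action schemas. The preconditions and (conditional) effects of a schema mention only its arguments. Given a finite object set $O$, a state $X$ is a set of ground propositions, and a ground action $a$ is a partial map on states. Any state may be the initial state $I$, and a goal $G$ is any set of literals. A plan is *executable* from $I$ if each action is applicable in turn.

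A *key* is a set $S$ of objects. Its *local state* $X_S$ consists of the propositions of $X$ whose set of arguments is exactly $S$. Thus $X_\emptyset$ holds the nullary propositions. Write $\mathrm{obj}(a)$ for the set of arguments of $a$, and say that $a$ *touches* the keys $S\subseteq\mathrm{obj}(a)$.

A domain is **factored** if each ground action $a$ is a product of partial maps $a_S$, one for each touched key. That is, $a$ is applicable iff every $a_S(X_S)$ is defined, and it replaces each $X_S$ by $a_S(X_S)$. Every STRIPS domain is factored. Conditional effects that toggle a proposition are also allowed.

### 2.2 C-RASP and C\*-RASP

A C-RASP program (Yang & Chiang, 2024) is a finite list of Boolean and integer operations, evaluated at each position $i$. It has token tests, constants, Boolean connectives, comparisons, addition, subtraction, conditionals and counts $\#[j\le i]\,P(j)$. Its verdict is the last operation at the last position.

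C\*-RASP[Pos] adds look-backs $P(i-\delta)$ for fixed $\delta$. It also reads object tokens $c_i\in\mathbb N$ through match counts
$$\#\Big[j\le i,\ \textstyle\bigwedge_k c_{j-\delta_k}=c_{i-\gamma_k}+\tau_k\Big]\,P(j),$$
with constant offsets $\delta_k,\gamma_k$ and shifts $\tau_k$. We include the filter $P(j)$, an earlier Boolean operation, as the programs in Appendix B of Sarrof et al. do.

Membership in these classes guarantees length generalization under idealized learning models (Huang et al., 2025; Sarrof et al., 2026). Our proofs use only the semantics above. We assume that inputs are syntactically correct.

### 2.3 Hints & Our Generalization Setting

**Definition 2.1 (Hint Scheme).** A hint scheme consists of a finite set $H$ and a set $\mathcal L$ of annotated plans $(I,(a_1,h_1)\cdots(a_N,h_N))$ with $h_t\in H$, such that:

1. deleting the hints from $\mathcal L$ gives exactly the executable plans;
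2. $\mathcal L$ is closed under taking prefixes of the plan.

Its *language* consists of the triples $\langle I,\hat\pi,G\rangle$ such that $(I,\hat\pi)\in\mathcal L$ and the final state satisfies $G$. Let $h(O,N)$ count the strings $h_1\cdots h_N$ that occur in plans of $\mathcal L$ over $O$. The *rate on $O$* is
$$\limsup_{N\to\infty}\tfrac1N\log\max(1,h(O,N)).$$

The rate is the number of bits per action needed to write down the hints of long plans. Splitting each schema into at most $m$ copies, while preserving executable plans and their effects, gives a scheme of rate at most $\log m$. We study two settings.

**1. Fixed Universe:** $\rho(\mathcal D,O)$ is the infimum of the rates of schemes over $O$ whose language is in C-RASP. Each literal and each annotated ground action is one token.

**2. Variable Universe:** One scheme and one C\*-RASP[Pos] program must serve all $O$. An action is written as its schema name, its arguments and a hint token. Then $\rho(\mathcal D)$ is the infimum, over such schemes, of the supremum over $O$ of the rate on $O$.

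The first setting excludes look-backs because they would make every rate zero: one could announce the whole state every $K$ steps and replay the last $K$ actions. In the second setting, a growing state does not fit into a hint.

## 3 Theoretical Results

### 3.1 Hints over a Fixed Universe

A *transition system* $\mathcal A$ has a finite state set $Q$ and finitely many labels $\ell$, each a partial map $q\mapsto q\ell$.

**Definition 3.1 (Erasure Rate).** Let $\sigma$ assign a label to each state. Set $M_\sigma(q',q)=1$ if $q\,\sigma(q')=q'$, and $0$ otherwise. The erasure rate is
$$\Lambda(\mathcal A)=\log\max\big(1,\ \max_\sigma \operatorname{spr}(M_\sigma)\big),$$
where $\operatorname{spr}$ denotes the spectral radius.

Powers of $M_\sigma$ count the walks in which each state reveals the label that led to it. Write $\Lambda(\mathcal D,O)$ for the erasure rate of the state space over $O$, with ground actions as labels.

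**Theorem 3.2 (Fixed Universe).** *For every domain $\mathcal D$ and finite $O$,*
$$\rho(\mathcal D,O)=\Lambda(\mathcal D,O).$$
*This value is zero iff no action maps two states of a strongly connected component to the same state of that component.*

*Proof Sketch.* (Full proof in Appendix A.) A program's counts and its current token determine its previous counts. If the state reveals the last action, we can therefore run the program backwards using only the hints. The final counts take polynomially many values, so the hints must distinguish exponentially many walks.

For the upper bound, we push overwritten states onto stacks, and occasionally empty the stacks into a hint. This costs the erased entropy and makes every step a permutation. We then track the permutation group with a large supply of cyclic counters. Each step uses up at most one chunk of blank counters. Clearing used chunks would be expensive, so we instead declare their most common value to be the new blank. This takes a bounded number of bits, however many chunks it recovers. ∎

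The proof uses no planning structure, so it applies to state tracking for any finite automaton.

### 3.2 Hints over a Variable Universe

Nullary propositions fit into an occasional hint, so erasing them should now be free. Let $\Lambda^\circ(\mathcal D,O)$ be the erasure rate for the labels $(a,z)$, where $(a,z)$ is the action $a$ restricted to states with $X_\emptyset=z$. Without nullary predicates, $\Lambda^\circ=\Lambda$. Define
$$\Lambda^*(\mathcal D)=\sup_O\Lambda^\circ(\mathcal D,O).$$

The domain **Swap** has one unary predicate and one schema, $\mathrm{swap}(x,y)$, which exchanges the truth values at $x$ and $y$.

**Theorem 3.3 (Variable Universe).**

1. **(All Domains)** $\rho(\mathcal D)\ge\Lambda^*(\mathcal D)$.
2. **(STRIPS / Factored)** *If $\mathcal D$ is factored, then $\rho(\mathcal D)=\Lambda^*(\mathcal D)$.*
3. **(Conditional Effects)** *Swap has $\Lambda^*=0$ and $\rho=1$.*

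*Proof Sketch.* (Full proof in Appendix B.)

Statement 1: We interleave enough copies of an instance to make look-backs useless, and again run the program backwards.

Statement 2: Match counts let us run a separate tracker for every key. This could overpay, because a value erased at one key may be recoverable from other keys. The main step shows that a larger universe defeats all such correlations. Whatever the separate trackers pay on a closed walk is really erased in some larger state space.

Statement 3: Swapping $x$ with a stream of other objects looks like overwriting $x$, as far as the counts about $x$ are concerned. ∎

In all our upper bounds, the program computes each hint from the preceding input and the current action. The hints can therefore be produced as an interleaved chain of thought, without an external annotator.

## 4 Planning Domains

We now derive Table 1. If each state has at most $m$ predecessors under each action, then $\Lambda\le\log m$.

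**Colors.** The actions add or remove $\mathrm{hasColor}(b,c)$ without testing it, so there are at most two predecessors. Take one bag and one color. Assign *add* to the state where the proposition holds and *remove* to the state where it does not. Then $M_\sigma$ contains an all-ones $2\times2$ diagonal block, and the rate is $1$. Flagging redundant actions is thus optimal.

**Paint.** Here $\mathrm{paint}(x)$ adds $\mathrm{on}(x)$ unconditionally, while $\mathrm{strip}(x)$ requires and deletes it. One object gives the matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, whose spectral radius is the golden ratio $\phi$. The weights $w(X)=\phi^{|X|}$ in Lemma A.1 give the matching upper bound for every $O$. The rate is $\log\phi\approx0.694$.

**Block Write.** Two schemas unconditionally add, respectively delete, $\mathrm{on}(x_1),\dots,\mathrm{on}(x_k)$. There are at most $2^k$ predecessors. Among $2k-1$ objects, some $k$ share a truth value, so a suitable $M_\sigma$ has all row sums equal to $2^k$. The rate is $k$. Hence *every* splitting that puts this domain in C\*-RASP[Pos] needs at least $2^k$ copies of some schema, whether or not it is well-formed.

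**Lights Out.** Each press is a bijection, so the rate is $0$. This persists for variable boards when a press lists the affected lights as arguments, since that domain is factored. Over a fixed universe, the rate is also $0$ for $S_5$ and Rubik's Cube.

## 5 Discussion

### 5.1 Implications

Without hints, Lights Out was the hardest domain in the experiments of Sarrof et al. (2026). Measured by the information needed for a repair, it is easier than Colors. For Block Write, in contrast, the exponential compilation into a well-formed domain cannot be improved.

Statement 3 also shows that a growing universe has a cost of its own. Swap has rate zero on each object set, even without look-backs, but a single program for all object sets needs a full bit.

### 5.2 Related Work

Our work is closest to Sarrof et al. (2026) and to Kraus et al. (2026), who use logs of value changes to obtain Turing-complete chains of thought in C\*-RASP. Both give particular encodings, whereas we optimize over all hint schemes. Yang et al. (2026) characterize C-RASP by iterated wreath products of $\mathbb Z$ and decide membership for regular languages, which settles the fixed-universe question without hints. Our cascades are instances of those wreath products. Amiri et al. (2025) bound the number of chain-of-thought tokens in a different, hard-attention model. Combining sparse state announcements with a local window is an idea from Crespi Reghizzi & San Pietro (2012).

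Charging for erasure is due to Landauer (1961), and recording history to gain reversibility is due to Bennett (1973). The conditional entropy in Appendix A.1 appears as a thermodynamic cost of finite automata in Ouldridge & Wolpert (2023). The extra cost of Swap resembles the modularity cost of Boyd et al. (2018). Reversibility alone does not give a C-RASP program, as PARITY shows, so attaining the erasure rate needs a further construction. Ours uses conjugation through a cascade, a standard device of Krohn–Rhodes theory, and reuses dirty memory in the spirit of catalytic computation (Buhrman et al., 2014).

### 5.3 Limitations & Future Work

Our lower bounds concern C-RASP and C\*-RASP[Pos], not arbitrary transformers, and we report no experiments. The rates are infima that measure information rather than tokens. The hint alphabets and programs that approach them are very large.

Hints cannot name objects, and must support every goal after every prefix. The variable-universe lower bound uses arbitrary initial states, so restricted instance families may be cheaper. Finally, $\Lambda(\mathcal D,O)$ is computable, but we leave open whether $\Lambda^*(\mathcal D)$ is. A formula for $\rho(\mathcal D)$ beyond factored domains also remains open.

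## 6 Conclusion

We characterized how much a planning domain must reveal for its plans to be verifiable in C-RASP and C\*-RASP. For all fixed universes, and for STRIPS over variable universes, the cost is the rate at which actions erase information.

## References

- Amiri, Huang, Rofin & Hahn (2025). Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*.
- Bennett (1973). Logical reversibility of computation. *IBM J. Res. Dev.*
- Blondel & Nesterov (2009). Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.*
- Boyd, Mandal & Crutchfield (2018). Thermodynamics of modularity: Structural costs beyond the Landauer bound. *Phys. Rev. X*.
- Buhrman, Cleve, Koucký, Loff & Speelman (2014). Computing with a full memory: Catalytic space. *STOC*.
- Crespi Reghizzi & San Pietro (2012). From regular to strictly locally testable languages. *Int. J. Found. Comput. Sci.*
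- Huang et al. (2025). A formal framework for understanding length generalization in transformers. *ICLR*.
- Kraus, Sarrof, Yao, Koller & Hahn (2026). Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800.
- Landauer (1961). Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.*
- Ouldridge & Wolpert (2023). Thermodynamics of deterministic finite automata operating locally and periodically. arXiv:2208.06895.
- Sarrof, Du, Stein, Koller, Thiébaux & Hahn (2026). On the ability of transformers to verify plans. arXiv:2603.19954.
- Yang & Chiang (2024). Counting like transformers: Compiling temporal counting logic into softmax transformers. *COLM*.
- Yang, Veseli, Barloy, Cadilhac, Krebs, Paperman, Straubing & Hahn (2026). Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.

## A Proofs about Hints over a Fixed Universe

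### A.1 Weights and Erased Entropy

The first lemma is standard for matrix families with independently chosen rows (cf. Blondel & Nesterov, 2009).

**Lemma A.1.** *For $\lambda\ge1$, consider the inequalities*
$$\sum_{q:\ q\ell=q'}w(q)\le\lambda\,w(q')\qquad\text{for all }\ell,q'.\tag{1}$$
*If they have a positive solution, then $\Lambda(\mathcal A)\le\log\lambda$. If $\Lambda(\mathcal A)<\log\lambda$, they have a positive solution.*

*Proof.* A positive solution satisfies $M_\sigma w\le\lambda w$ for all $\sigma$, which bounds each spectral radius.

Conversely, let $w_\sigma=\sum_{j\ge0}(M_\sigma/\lambda)^j\mathbf 1$, so that $w_\sigma=\mathbf 1+M_\sigma w_\sigma/\lambda$. Choose $\sigma$ maximizing the sum of the entries of $w=w_\sigma$. Suppose (1) fails at $(\ell,q')$, and obtain $\sigma'$ by reassigning $q'$ to $\ell$. Then $\mathbf 1+M_{\sigma'}w/\lambda\ge w$, strictly at $q'$. Iterating this monotone map gives $w_{\sigma'}\ge w$, strictly at $q'$, a contradiction. ∎

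The *table* of a walk records the number $n(q,\ell)$ of its steps from $q$ with label $\ell$. Put $n'(q',\ell)=\sum_{q:\,q\ell=q'}n(q,\ell)$ and
$$E(n)=\sum_{q,\ell}n(q,\ell)\log\frac{n'(q\ell,\ell)}{n(q,\ell)}.$$
This is the length of the walk times the empirical conditional entropy of a step's source, given its label and target. Hence $E\ge0$, and concavity gives $E(n_1)+E(n_2)\le E(n_1+n_2)$.

Under (1), the numbers $w(q)/(\lambda w(q'))$ sum to at most $1$ over the $\ell$-predecessors of $q'$. For a walk $q_0,\dots,q_N$, Gibbs' inequality and telescoping give
$$E(n)\le N\log\lambda+\log\frac{w(q_N)}{w(q_0)}.\tag{2}$$

### A.2 Running Programs Backwards

We associate *registers* with a program. A plain count is one register. A match count has one register for each tuple $v$ of tokens, counting the $j\le i$ with $P(j)$ and $(c_{j-\delta_k})_k=v$. The value of the match count is either zero or the register selected by the tokens near $i$.

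Let $R(i)$ be the vector of all registers. Over a fixed $O$ there are finitely many, so $R(i)$ takes polynomially many values in $i$.

**Lemma A.2.** *For every C\*-RASP[Pos] program there is a $W$ such that $R(i)$ and the last $W$ tokens determine both $R(i-1)$ and the verdict on any given continuation. For a C-RASP program, $R(i)$ and the last token determine $R(i-1)$, and $R(i)$ alone determines the verdict on any nonempty continuation.*

*Proof.* Let the program have $L$ operations, and let $\omega\ge1$ bound its offsets. We claim that, for all $s\ge0$, operation $k$ and its registers at positions $i-s,\dots,i$ are determined by $R(i)$ and the last $s+2k\omega+1$ tokens.

Use induction on $k$. Pointwise operations are immediate. A look-back needs an earlier operation at most $\omega$ positions further back. A register at $i-s$ equals its value at $i$ minus the contributions of positions $i-s+1,\dots,i$. These contributions depend on an earlier operation and on nearby tokens. This proves the claim.

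Take $W=(2L+1)\omega+1$. We obtain $R(i-1)$ and all operations at positions $i-\omega,\dots,i$. Together with $R(i)$ and the last $W$ tokens, these suffice to evaluate a continuation. In C-RASP there are no offsets, so undoing a position needs only its token, and continuing needs only the registers. ∎

### A.3 Trackers

A *cascade* has integer counters $z_1,\dots,z_d$, initially zero. On each input symbol, $z_i$ changes by a function of that symbol and the old values of $z_1,\dots,z_{i-1}$.

A *tracker* for $\mathcal A$ consists of a finite hint set with a blank symbol, a cascade reading label–hint pairs, and two functions, *hint* and *state*. Along any walk $q_0,q_1,\dots$ with labels $\ell_t$, we feed the cascade $(\ell_t,h_t)$, where $h_t=\mathit{hint}(q_0,z^{(t-1)},\ell_t)$. We require that the counters stay in a fixed finite box and that $\mathit{state}(q_0,z^{(t)})=q_t$.

**Proposition A.3.** *For every $\mathcal A$ and $\varepsilon>0$, there are a tracker, an integer $K$ and a sub-probability distribution $p$ on hints with $-\log p(\mathrm{blank})\le\varepsilon$, such that every walk of length $N$ satisfies*
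$$\sum_{t=1}^N-\log p(h_t)\le\varepsilon N+\sum_{\beta=1}^{\lfloor N/K\rfloor}E(n_\beta).\tag{3}$$
*Here $n_\beta$ is the table of the $\beta$-th block of $K$ steps.*

*Proof.* A hint has three components, called *flush*, *refresh* and *reduction*. They are non-blank exactly at multiples of $K$, $T$ and $U$ respectively, where $T$ divides $U$.

**1. Making steps injective.** Extend the state by one stack for each pair $(\ell,q')$. A step from $q$ with label $\ell$ pushes $q$ onto stack $(\ell,q\ell)$. When the total height reaches $K$, the flush hint lists the contents of all stacks, and they are emptied.

The extended states form a finite set $Y$. A label together with a flush value acts injectively on $Y$: to invert it, restore the stacks from the hint if it is non-blank, and then pop. Extend each of these partial injections to an element of $\mathbb G=\mathrm{Sym}(Y)$, acting on the right. Padding $Y$ if necessary, assume $e=|\mathbb G|\ge2$. It now suffices to track the product $g_1\cdots g_t$ of the permutations read so far.

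**2. Absorbing a group element.** Use $Te^{e-1}$ *chunks* of $e-1$ consecutive counters, and call all these counters $x_1,\dots,x_d$. Assign elements $\gamma_i\in\mathbb G$ so that each chunk lists all non-identity elements. Put
$$\Phi_i(x)=\gamma_i^{x_i}\cdots\gamma_1^{x_1},\qquad \Phi_0=1.$$
These products depend only on $x$ modulo $e$. One more counter stores the index of an element $r\in\mathbb G$, initially the identity. We maintain
$$g_1\cdots g_t=r\,\Phi_d(x).$$

On reading $g=1$, do nothing. Otherwise, increment $x_i$ for the least $i$ with
$$\Phi_{i-1}(x)\,g\,\Phi_{i-1}(x)^{-1}=\gamma_i.$$
Since $\gamma_i\Phi_{i-1}=\Phi_{i-1}g$, this multiplies $\Phi_d$ by $g$ on the right. Whether $i$ is the least such index depends only on $g$ and $x_1,\dots,x_{i-1}$, as a cascade requires.

Such an $i$ exists whenever some chunk is zero modulo $e$. Indeed, $\Phi_{i-1}$ is constant across that chunk, while $\gamma_i$ runs through all non-identity elements. Each step spoils at most one zero chunk. So $T$ zero chunks suffice for $T$ steps.

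**3. Refreshing.** After every $T$-th absorption, at least $T$ chunks share a residue vector $s\in\{0,\dots,e-1\}^{e-1}$, by pigeonhole. Subtract the first such $s$ from *every* chunk, obtaining $x'$. Replace $r$ by $r'=r\,\Phi_d(x)\Phi_d(x')^{-1}$. The invariant is preserved, and there are again $T$ zero chunks.

The refresh hint is $(s,r,r')$, so these counter changes depend on the hint alone. It has at most $e^{e+1}$ values, *independently of $T$*.

**4. Keeping counters bounded.** At the end of every $U$-th step, the reduction hint lists the numbers $\lfloor x_i/e\rfloor$, and we reduce each $x_i$ modulo $e$. Thus $|x_i|\le e(U+1)$ always, and this hint has at most $(2U+3)^d$ values. A clock counter gains $1$ per step and loses $U$ at each reduction.

The counters and $q_0$ determine the extended state and the time modulo $U$. With the next label, they determine the next hint. We therefore have a tracker.

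**5. Cost.** Let $p$ be a product over the three components, with blank probabilities $1-1/K$, $1-1/T$ and $1-1/U$. Spread the remaining refresh and reduction mass uniformly.

A flush value determines the table $n$ of its block. There are at most $(K+1)^{c}$ tables, where $c$ is the number of pairs $(q,\ell)$. The number of flush values with table $n$ is bounded by a product of multinomial coefficients, one per stack, and hence by $2^{E(n)}$. Give each of them mass $2^{-E(n)}/(K(K+1)^c)$.

Apart from the terms $E(n_\beta)$, the cost per step is at most
$$\frac{\log(K(K+1)^c)}{K}+\frac{\log(Te^{e+1})}{T}+\frac{\log(U(2U+3)^d)}{U}-\log p(\mathrm{blank}).$$
Choose $K$ large, which fixes $e$. Then choose $T$ large, which fixes $d$. Finally choose $U$ large. This makes the expression at most $\varepsilon$. ∎

### A.4 Proof of Theorem 3.2

**Lower bound.** Assume $\lambda=2^{\Lambda}>1$, and take $\sigma$ with $\operatorname{spr}(M_\sigma)=\lambda$. The entries of $M_\sigma^N$ sum to at least $\lambda^N$. So there are at least $\lambda^N$ walks $q_0,\dots,q_N$ whose actions satisfy $a_t=\sigma(q_t)$.

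Given a scheme and its program, fix an annotation in $\mathcal L$ for each walk. Let $R_t$ be the registers after $t$ actions. By prefix closure, appending a one-proposition goal at that point yields acceptance iff the proposition holds in $q_t$. By Lemma A.2, $R_t$ therefore determines $q_t$, and hence $a_t$. With $h_t$, it also determines $R_{t-1}$.

Thus $R_N$ and the hints determine the walk. This gives $\lambda^N\le\mathrm{poly}(N)\,h(O,N)$, so the rate is at least $\Lambda$.

**Upper bound.** Let $\mathcal L$ consist of the annotations produced by the tracker of Proposition A.3. We define its counters in C-RASP, in cascade order. On the finite box, counter $i$ has finitely many possible increments $v$. Let $F_{i,v}(j)$ say that position $j$ is an action with increment $v$. This is a Boolean combination of token tests and comparisons of lower counters' old values with constants. Then
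$$z_i(j)=\sum_v v\cdot\#[j'\le j]\,F_{i,v}(j'),$$
and subtracting the contribution of $j$ gives the old value.

The program reads $q_0$ by counting tokens in $I$. At each action it checks applicability, and it compares the hint with the function *hint*. The old counter values are correct up to and including the first error, so some check fails iff the annotated plan is outside $\mathcal L$. The program checks goal literals using *state*, and accepts iff no check has failed.

Take any $\lambda$ with $\log\lambda>\Lambda$. By (2), (3) and superadditivity, every hint string of length $N$ has product $p$-mass at least $2^{-(\log\lambda+\varepsilon)N-O(1)}$. These masses sum to at most $1$. Hence the rate is at most $\log\lambda+\varepsilon$.

**The zero case.** If an action merges two states within a component, a closed walk through both transitions has $E>0$. Then $\Lambda>0$ by (2). Otherwise, each $M_\sigma$ is block triangular with respect to the components, and its diagonal blocks have row sums at most $1$. Then $\Lambda=0$. ∎

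## B Proofs about Hints over a Variable Universe

### B.1 Proof of Statement 1

Fix a scheme, its program and the window $W$ of Lemma A.2. Fix $O$ with $\lambda=2^{\Lambda^\circ(\mathcal D,O)}>1$, and an assignment $\sigma$ attaining it. By Perron–Frobenius, $M_\sigma v=\lambda v$ for some nonzero $v\ge0$. We use only states in the support of $v$. Let $Z$ be the set of their nullary parts.

**Interleaving.** Take $W|Z|+1$ disjoint copies of $O$. The copies share the nullary propositions, which we handle with queues. An *arrangement* gives each copy a virtual state $q$ and places the copy in a queue indexed by $q_\emptyset$. One queue, called *active*, has length $W+1$, and the others have length $W$.

An arrangement describes a real state. Its nullary part is the index of the active queue. The other propositions of each copy follow the virtual state, and propositions mixing copies are false.

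A *backward step* removes the front copy of the active queue. If its virtual state is $q'$ and $\sigma(q')=(a,z)$, choose a $q$ in the support with $q\,\sigma(q')=q'$. Give the copy the state $q$, and append it to queue $z$, which becomes active. Read forwards, this is a legal application of $a$ to that copy.

Summing over the choices in one step multiplies the product of the $v$-values of all copies by $\lambda$. This product is bounded above and below by positive constants. So a fixed final arrangement has $\Omega(\lambda^N)$ backward runs of length $N$.

Any $W+1$ consecutive steps use distinct copies, since a copy rejoins a queue behind $W$ others. Also, the next active queue depends only on $\sigma(q')$. Hence the arrangement at time $t$ determines $a_{t-W},\dots,a_t$, regardless of the choices made.

**Decoding.** Annotate each run in $\mathcal L$. Suppose we know all hints, together with the arrangement and registers at a time $t>W$. We then know the last $W+1$ annotated actions. Lemma A.2 lets us undo action $t$ token by token. It also gives the verdicts on all goals at time $t-1$. These reveal the real state at that time, and hence the preceding arrangement.

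So the final registers and the hints determine the run, apart from $O(1)$ possibilities for its first $W$ steps. The rate on the enlarged universe is therefore at least $\log\lambda$. ∎

### B.2 Removing Correlations between Keys

Let $\mathcal D$ be factored. The steps of a walk that touch a key $S$ form a walk on its local states, labeled by the maps $a_S$. Let $n_S$ be its table. Note that $\Lambda^*(\mathcal D)$ is finite, since the number of predecessors under an action is bounded independently of $O$.

**Lemma B.1.** *Every closed walk $\Gamma$ of length $P$, over any $O$, satisfies*
$$\sum_{S\ne\emptyset}E(n_S)\le P\,\Lambda^*(\mathcal D).$$

*Proof.* Let $\Gamma$ have states $X^0,\dots,X^P=X^0$ and actions $a^1,\dots,a^P$. Let $Q_S$ be the set of local states that $S$ takes along $\Gamma$. Call $X^0_S$ the *base* state of $S$.

**1. Independent predecessors.** A *move* is a pair $\mu=(t,\alpha)$, where $\alpha$ assigns to each $S\subseteq\mathrm{obj}(a^t)$ a state $\alpha_S\in Q_S$ with $a^t_S(\alpha_S)=X^t_S$, and $\alpha_\emptyset=X^{t-1}_\emptyset$. Let $C$ be the number of moves. Define
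$$\nu(t,\alpha)=\prod_{\emptyset\ne S\subseteq\mathrm{obj}(a^t)}\frac{n_S(\alpha_S,a^t_S)}{n'_S(X^t_S,a^t_S)}.$$
Each $\nu(t,\cdot)$ is a product probability distribution. Summing their entropies gives
$$\sum_t\mathrm H(\nu(t,\cdot))=\sum_{S\neq\emptyset}E(n_S).\tag{4}$$

Among moves touching $S$, those in which $S$ starts in state $q$ have total mass $\sum_\ell n_S(q,\ell)$. Those in which it ends in $q$ have mass $\sum_\ell n'_S(q,\ell)$. These masses are equal because $\Gamma$ is closed. We say that $\nu$ is *balanced*.

We now work in universes $O\times[m]$. A key is *transversal* if its elements have distinct first coordinates. We identify its local states with those of its projection to $O$. A *sheet* is a transversal key projecting onto all of $O$. We consider only states in which each transversal key over $S$ has a state in $Q_S$, and all other keys have empty local state.

To perform a move $(t,\alpha)$, choose a transversal key over $\mathrm{obj}(a^t)$ whose subsets have the states $\alpha$, and apply that copy of $a^t$. In particular, $\Gamma$ can be run on any sheet whose subsets are at base. Let $V\subseteq\mathbb R^C$ be the span of the move-count vectors of all closed sequences of moves, over all $m$.

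**2. The vector $\nu$ lies in $V$.** Fix a main sheet and identify it with $O$. For each $S\subseteq O$ and $q\in Q_S$, we build a *battery*. It has private helper objects, and two settings, *full* and *empty*, of the keys involving them. It also has two fixed sequences of moves that use only $S$ and the helpers. Whenever all proper subsets of $S$ are at base:

- *raising* takes $S$ from base to $q$, and the battery from full to empty;
- *lowering* takes $S$ from $q$ to base, and the battery from empty to full.

Neither sequence has any other net effect. In particular, raising followed by lowering is closed.

We use induction on $|S|$. Choose $t$ with $X^t_S=q$, and extend $S$ to a sheet using new helpers. For each $S'\subsetneq S$, take a separate battery for $(S',X^t_{S'})$. In the full setting, the keys of the new sheet that contain a helper follow $X^0$, and the smaller batteries are empty. In the empty setting, these keys follow $X^t$, and the smaller batteries are full.

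To raise, run steps $1,\dots,t$ of $\Gamma$ on the new sheet, and then lower the proper subsets of $S$ in order of increasing size. To lower, raise the proper subsets in order of decreasing size, and then run steps $t+1,\dots,P$ on the new sheet. These orders ensure that each smaller battery is used only when the proper subsets of its key are at base. This completes the induction.

Scale the rational vector $\nu$ to a multiset of moves, and start with the main sheet at base. For each move in turn, raise its keys to the required states in order of decreasing size. Perform the move, and lower its keys in order of increasing size.

By balance, the raisings for $(S,q)$ can be paired with the lowerings for $(S,q)$. Give each pair its own battery, initially full if the raising comes first and empty otherwise. The whole sequence is then closed. Its count vector is a positive multiple of $\nu$ plus the count vectors of closed raise–lower sequences. Hence $\nu\in V$.

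Fix finitely many closed sequences whose count vectors span $V$. Let them lie in $O\times[k]$ and have length at most $L$.

**3. Averaging a weight function.** Take $\lambda$ with $\log\lambda>\Lambda^*(\mathcal D)$, a number $B\ge L\log\lambda$, and $m\ge k$. Lemma A.1 gives weights $w$ on the states over $O\times[m]$, for the labels $(a,z)$. Since (1) is linear, we may sum over symmetries. We therefore assume that $w$ is invariant under permuting the copies of each object.

For a move from a state $Y$ to a state $Y'$, put
$$\Delta=\log w(Y)-\log w(Y'),\qquad \bar\Delta=\max(\Delta,-B).$$
By (1), $\Delta\le\log\lambda$, so $|\bar\Delta|\le B$. On each of our fixed closed sequences, the values $\Delta$ sum to zero. Each is therefore at least $-L\log\lambda$, and $\bar\Delta=\Delta$ there.

Place a move $\mu$ on a transversal key $A$. Draw each transversal key not contained in $A$ independently and uniformly from its set $Q_S$. Define $c(\mu)=\mathbb E\,\bar\Delta$. By symmetry, this does not depend on $A$.

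For fixed $t$, $A$ and random background, the moves $(t,\alpha)$ give distinct predecessors of one state under one label. So (1) and Jensen's inequality yield
$$\sum_\alpha2^{c(t,\alpha)}\le\lambda+C2^{-B}.$$
Apply Gibbs' inequality to each $\nu(t,\cdot)$ and sum over $t$. With (4), this gives
$$\sum_{S\neq\emptyset}E(n_S)+\langle\nu,c\rangle\le P\log(\lambda+C2^{-B}).\tag{5}$$

**4. The term $\langle\nu,c\rangle$ vanishes as $m\to\infty$.** Run one of the fixed closed sequences inside $O\times[k]$, with all other transversal keys random. Consider one of its steps, a move $\mu$ on a key $A$. Its expected $\bar\Delta$ is $\mathbb E[\bar\Delta\mid F_1]$, under the distribution that defines $c(\mu)$. Here the event $F_1$ prescribes the transversal keys contained in $O\times[k]$ but not in $A$. Its probability $\theta>0$ does not depend on $m$.

Keeping $A$ fixed, move the remaining objects of $O\times[k]$ to $J=\lfloor m/k\rfloor$ pairwise disjoint sets of copies. This gives events $F_1,\dots,F_J$. They concern disjoint sets of keys, so they are independent. By symmetry, they give the same conditional expectation of $\bar\Delta$.

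The variable $\xi=(\theta J)^{-1}\sum_j\mathbf 1_{F_j}$ has mean $1$ and variance at most $1/(\theta J)$. Therefore
$$\big|\mathbb E[\bar\Delta\mid F_1]-c(\mu)\big|=\big|\mathbb E[\bar\Delta\,(\xi-1)]\big|\le\frac{B}{\sqrt{\theta J}}.$$
The conditional expectations sum to zero along the closed sequence. Hence the inner product of $c$ with each spanning vector tends to zero, and so does $\langle\nu,c\rangle$.

In (5), let $m\to\infty$, then $B\to\infty$, and finally $\log\lambda\downarrow\Lambda^*(\mathcal D)$. ∎

### B.3 Proof of Statement 2

By Statement 1, only the upper bound remains. For an action that is applicable in some state, the maps $a_S$ are unique. Up to renaming, they depend only on its schema and the equalities among its arguments. The program rejects actions that are never applicable.

**The scheme.** Let $\kappa$ be the largest arity of a schema. For $1\le j\le\kappa$, let $\mathcal A_j$ consist of the local states of the key $\{1,\dots,j\}$, with all partial maps as labels. Take a tracker for each $\mathcal A_j$ from Proposition A.3.

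Order the elements of each nonempty key $S$ as they appear in the first action touching it. Its history then becomes a walk in $\mathcal A_{|S|}$, on which we run a private tracker.

A hint token has one component for each nonempty subset of $\{1,\dots,\kappa\}$. The hint for $S$ goes in the component given by the first argument positions of its elements. Unused components are blank. One further component lists the true nullary propositions after every $K_0$-th action, and is otherwise blank.

**The program.** At a hint token, the schema and arguments lie at bounded offsets. Arguments at offsets $\gamma,\gamma'$ are equal iff the match count for $c_{j-\gamma}=c_{i-\gamma}\wedge c_{j-\gamma}=c_{i-\gamma'}$ is positive.

Fix an ordering of a key of the current action. For each schema and list of argument positions, a match count selects the actions in which those positions hold the first occurrences of the key's elements, in that order. Summing over the finitely many schemas and lists counts each touch of the key exactly once. Each summand can be filtered by a previously defined predicate.

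The program uses these sums first to identify first touches, and then to recover each key's assigned order. It reads the initial local state by matching against $I$. It then applies the construction of Appendix A.4, with these sums in place of plain counts. This gives the counters, local state and correct hint of each touched key. The same counts evaluate goal literals, with untouched keys keeping their initial state.

The nullary state evolves through the maps $a_\emptyset$ alone. Bounded look-backs recover it from the last announcement, or from $I$, and check each new announcement. As before, the first error is always detected. So the language is in C\*-RASP[Pos].

**The rate.** Fix $O$, on which the following constants may depend. Apart from $O(1)$ steps, an executable plan of length $N$ consists of $O(1)$ segments, each inside one strongly connected component. Each segment extends to a closed walk with $O(1)$ further steps.

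Over all keys, only $O(1)$ tracker blocks fail to lie inside one segment, and each has bounded $E$. Superadditivity, nonnegativity and Lemma B.1 therefore bound the sum of $E$ over all keys and blocks by $\Lambda^*(\mathcal D)N+O(1)$.

By (3), the tracker components of the hint string, including the unused ones, have product mass at least
$$2^{-(\Lambda^*(\mathcal D)+2^\kappa\varepsilon)N-O(1)}.$$
These masses sum to at most $1$. If there are $u$ nullary predicates, the rate on every $O$ is thus at most $\Lambda^*(\mathcal D)+2^\kappa\varepsilon+u/K_0$. Let $\varepsilon\to0$ and $K_0\to\infty$. ∎

### B.4 Proof of Statement 3

Every swap is a bijection, so $\Lambda^*=0$.

**Upper bound.** Attach one bit saying whether the two values differ. An annotated swap then either does nothing or toggles its arguments. These two operations form a factored domain of bijections, which has rate $0$ by Statement 2. The program of Appendix B.3 computes both old values, so it can also check the bit. Hence $\rho\le1$.

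**Lower bound.** Fix a scheme and its program, with $\omega$ and $W$ as in Lemma A.2. Put $J=W+1$ and take $T>J$. Use $T+2J$ objects of each truth value. Space their names so that no match with a nonzero shift succeeds. Call $J$ objects $x_0,\dots,x_{J-1}$ *live*, and call the rest the *pool*.

Plans consist of epochs of $T$ steps. At the start of an epoch, a fixed rule selects distinct pool objects $y_{t,b}$ of current value $b$, for $t\le T$ and $b\in\{0,1\}$. It avoids the objects used in the preceding $J$ actions. This is possible because swaps preserve the number of objects of each value. Given bits $b_1,\dots,b_T$, step $t$ swaps $x_{t\bmod J}$ with $y_{t,b_t}$. Fix an annotation in $\mathcal L$ for each such plan.

Call a register *live* if its tuple contains no pool object. The number $c$ of live registers does not depend on $T$.

Suppose the input before the epoch is known. If a non-live register is consulted at a position $i$ more than $\omega$ tokens into the epoch, its tuple contains a pool object occurring in $i-\omega,\dots,i$. This object occurs nowhere else in the epoch or in the $J$ actions before it. So the register equals its known value at the start of the epoch, plus contributions from positions $i-\omega,\dots,i$.

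These contributions depend on an earlier operation at those positions, and on tokens at most $2\omega$ positions back. The induction in Lemma A.2 allows this much room per operation. Thus, from $W$ tokens into the epoch onward, the lemma holds with only the live registers in place of $R(i)$. This includes continuations by goals about live objects.

Suppose we know the hints, the live registers after step $t>J$, and the bits $b_{t-W},\dots,b_t$. We can undo step $t$ and query the value of $x_{t\bmod J}$ at time $t-1$. That value is $b_{t-J}$, so we can repeat.

Hence, given the earlier input and the hints, an epoch is determined by its last $J$ bits and the increases of the live registers during the epoch. An epoch has $4T$ tokens, so these data take at most $2^J(4T+1)^c$ values. Decoding $s$ epochs in order gives
$$2^{sT}\le h(O,sT)\,\big(2^J(4T+1)^c\big)^s.$$
The rate on this universe is at least $1-(J+c\log(4T+1))/T$. Letting $T\to\infty$ gives $\rho\ge1$. ∎
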